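# Rumor source detection on general simple families of increasing trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs and Yu computed the limiting probability that the rumor center is the source for d-ary trees, recursive trees and generalized plane-oriented recursive trees. We treat all simple families of increasing trees whose weight generating function has a positive radius of convergence. If the out-degrees are bounded, the limit depends only on the largest one. If they are unbounded, the limit inferior is at least 1 − ln 2, the value for recursive trees, and equals it when the generating function is entire. No regularity of the weights is needed. We also characterize convergence to 1 − ln 2 and evaluate the limit under a condition of von Mises type. Examples show that the limit need not exist and that the lower bound can fail if the radius of convergence is zero.

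## 1 Introduction and Results

A rumor has reached $n$ nodes of a tree, and its source is to be found from the shape of the tree alone. Shah and Zaman [16, 17] introduced the rumor center for this task and showed that it succeeds with non-vanishing probability in many spreading models. For recursive trees the limiting success probability is $1-\ln2$; see Haigh [12] and Moon [14]. Fuchs and Yu [11, Theorem 1.5] found the limit for all grown simple families of increasing trees. It equals

$$1-d+d\,2^{-1/(d-1)},\qquad 1-\ln 2,\qquad r-(r-1)2^{1/r} \tag{1.1}$$

for $d$-ary trees, recursive trees and generalized plane-oriented recursive trees (PORTs) with parameter $r>1$, respectively. The first expression increases strictly from $0$ towards $1-\ln2$, and the last fills the interval $(1-\ln 2,1)$.

Durant and Wagner [7] later obtained limit laws for the depth, label and subtree size of the rumor center in the same three families. Confidence sets for the source were studied in [1, 4, 6], and other centrality measures in [5]. All these papers concern trees produced by an evolution process. Among simple families, only the three above have such a description [15]. The purpose of this paper is to allow general weights.

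**Rumor Center.** Root a tree with $n$ nodes at $v$, and give $v$ the score $n!$ divided by the product of the sizes of all fringe subtrees. A node of maximal score is a *rumor center*. By [16], $v$ is the unique rumor center if and only if every component left after deleting $v$ has fewer than $n/2$ nodes.

**Simple Families of Increasing Trees.** Fix weights $\phi_i\ge0$ with $\phi_0>0$ and $\phi_i>0$ for some $i\ge2$. Call $i$ *admissible* if $\phi_i>0$. Consider rooted ordered trees labeled by $1,\dots,n$, with labels increasing away from the root. Such a tree has weight $\prod_v\phi_{d_v}$, where $d_v$ is the out-degree of node $v$. Let $\tau_n$ be the total weight, and choose a tree with probability proportional to its weight.

Let $R$ be the radius of convergence of $\phi(t)=\sum_i\phi_it^i$, and let $p$ be the greatest common divisor of the admissible degrees. For large $n$, we have $\tau_n>0$ exactly when $n\equiv1\pmod p$. *All limits are taken along these $n$.*

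We write $C_n$ for the event that the root is the unique rumor center. Thus ties count as failures, as in [11].

**Definition 1.1.** A family with $R>0$ has *index* $\theta\in(0,\infty)$ if
$$\phi'(t)\to\infty\quad\text{and}\quad \frac{\phi'(t)^2}{\phi(t)\phi''(t)}\to\theta\qquad(t\uparrow R).$$

This is a condition of the kind named after von Mises in extreme value theory. For the grown families the quotient is constant, with values $d/(d-1)$, $1$ and $(r-1)/r$.

**Results.** Our main result needs no regularity of the weights.

**Theorem 1.2.** *Consider any simple family of increasing trees with $R>0$.*

*(a) (Bounded Degrees) If $\phi$ is a polynomial of degree $d$, then $P(C_n)\to1-d+d\,2^{-1/(d-1)}$.*

*(b) (Unbounded Degrees) If $\phi$ is not a polynomial, then*
$$\liminf_{n\to\infty}P(C_n)\ge1-\ln2 .$$

*(c) (Entire Functions) If $\phi$ is not a polynomial and $R=\infty$, then equality holds in (b).*

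*(d) (Extremal Families) We have $P(C_n)\to1-\ln2$ if and only if the family has index $1$.*

Part (a) could also be derived from the singular expansions of Bergeron, Flajolet and Salvy [2]. The main point is (b), which says that recursive trees are the worst case among families with unbounded degrees and $R>0$.

For the second result, let $J_n$ be the size of the subtree rooted at node 2, and let $q_n$ be the probability that node 3 is a child of node 2.

**Theorem 1.3.** *Let $R>0$ and $\theta\in(0,\infty)$. The following are equivalent:*

*(i) the family has index $\theta$;*

*(ii) $P(J_n\le xn)\to x^\theta$ for $0<x<1$;*

*(iii) $q_n\to\theta/(1+\theta)$.*

*They imply*
$$\lim_{n\to\infty}P(C_n)=\kappa(\theta):=1-\theta\int_{1/2}^1x^{\theta-2}\,dx .$$
*If instead $q_n\to0$, then $P(C_n)\to1$.*

Here $\kappa(1)=1-\ln 2$, and otherwise $\kappa(\theta)=(\theta2^{1-\theta}-1)/(\theta-1)$. This contains all three formulas in (1.1).

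**Corollary 1.4.** *(a) If $0<R<\infty$ and $\phi_iR^i$ is regularly varying with exponent $\beta$, then $P(C_n)$ tends to $\kappa\big(\frac{\beta+1}{\beta+2}\big)$ for $\beta>-1$, and to $1$ for $\beta\le-1$.*

*(b) The numbers that occur as $\lim P(C_n)$ for a simple family with $R>0$ are exactly those in (1.1), together with $1$.*

*(c) If $R>0$ and $\phi$ is not quadratic, then $\liminf P(C_n)\ge\frac32\sqrt2-2$, with equality exactly for cubic $\phi$.*

Section 2 proves Theorem 1.3 and Theorem 1.2(a). Section 3 establishes two comparison inequalities for weighted recursive trees. Section 4 combines them with the Erdős–Ko–Rado theorem to prove the rest of Theorem 1.2. Section 5 contains the proof of the corollary and two examples. We assume $R>0$ except in the last example.

## 2 Families with an Index

We begin with facts valid for every family. Put $a_n=\tau_n/n!$ and $\tau(z)=\sum_n a_nz^n$, so that $\tau'=\phi(\tau)$ and $a_1=\phi_0$. Then $\tau$ is the inverse of $G(t)=\int_0^tdx/\phi(x)$. Its radius of convergence is $G(R)<\infty$, and $\tau(z)\uparrow R$ as $z\uparrow G(R)$; see [2]. Multiplying all weights by a constant does not change the random tree, so we assume $G(R)=1$. This gives $\phi_0<R$.

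Write $B(z)=\phi'(\tau(z))=\sum_{m\ge1}b_mz^{m-1}$. Then $\tau''=\tau'B$, and $b_m=0$ unless $p\mid m$. As in [11], the expected number of root subtrees of size $j$ is $a_jb_{n-j}/(na_n)$. Given the sizes, the labels $2,\dots,n$ are distributed uniformly among the root subtrees. At most one of these has size at least $n/2$. Hence

$$P(J_n=j)=\frac{ja_jb_{n-j}}{n(n-1)a_n},\qquad 1-P(C_n)=E\Big[\frac{n-1}{J_n};\,J_n\ge \frac n2\Big], \tag{2.1}$$

$$q_n=E\,\frac{J_n-1}{n-2}=\frac{[z^{n-3}]\,\tau''B}{[z^{n-3}]\,\tau'''}. \tag{2.2}$$

In particular, $q_n\to0$ implies $P(C_n)\to1$.

Set $A(s)=\tau'(1-s)$ and $H(s)=sB(1-s)=-sA'(s)/A(s)$. If the family has index $\theta$, then as $z\uparrow1$ we have $1/B\to0$ and $(1/B)'=-(\phi\phi''/\phi'^2)(\tau)\to-1/\theta$. Therefore $H(s)\to\theta$ as $s\downarrow0$.

**Lemma 2.1.** *Let $\theta>0$, and let $s\downarrow0$ along a sequence for which $\int_s^{2s}|H(x)-\theta|\,dx/x\to0$. Then, locally uniformly in $\Re w>1$,*
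$$\frac{\tau'(e^{-sw})}{A(s)}\to w^{-\theta},\qquad \frac{s\,\tau''(e^{-sw})}{A(s)}\to\theta w^{-\theta-1},\qquad sB(e^{-sw})\to\frac\theta w .$$
*Moreover, for every $x>0$,*
$$\frac1{A(s)}\sum_{j\le x/s}ja_j\to\frac{x^\theta}{\Gamma(\theta+1)},\qquad s\sum_{m\le x/s}b_m\to\theta x. \tag{2.3}$$

*Proof.* For real $w\in(1,2)$, the first quotient equals $\exp\big(-\int_s^{1-e^{-sw}}H(x)\,dx/x\big)$, which tends to $w^{-\theta}$. On each compact subset of $\Re w>1$, its modulus is eventually at most $1$. Vitali's theorem gives the first limit. Differentiation and division give the other two. The continuity theorem for Laplace transforms [10, XIII.1, Theorem 2a] then gives (2.3). ∎

Away from the singularity, we use the differential equation itself.

**Lemma 2.2.** *If the family has an index, there is $c\in(0,1/(2\pi)]$ such that*
$$|\tau''(re^{iu})|\le\tau''(1-c|u|)$$
*whenever $0<|u|\le\pi/p$ and $r_0:=\max(1/2,1-|u|)\le r<1$.*

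*Proof.* We first show that, for small enough $c$,
$$\tau(r_0)-|\tau(r_0e^{iu})|\ge c|u|\,\tau'(r_0). \tag{2.4}$$
The left side equals $\sum_ja_jr_0^j(1-\cos(ju-\alpha))$, where $\alpha$ is an argument of $\tau(r_0e^{iu})$. It is continuous and positive for $0<|u|\le\pi/p$, so only small $s=|u|$ needs attention.

Consider the ranges $1\le js\le2$ and $3\le js\le4$. Phases $ju$ from different ranges have circular distance at least $1$. Thus, in one of the ranges, all phases have distance at least $1/2$ from $\alpha$. By (2.3), the sum of $a_jr_0^j$ over either range is at least a constant times $sA(s)$. This proves (2.4).

By convexity, (2.4) gives $G(|\tau(r_0e^{iu})|)\le r_0-c|u|$. Since $|\tau'|\le\phi(|\tau|)$, the function $r\mapsto G(|\tau(re^{iu})|)$ is 1-Lipschitz. Hence $|\tau(re^{iu})|\le\tau(1-c|u|)$ for $r_0\le r<1$. Finally, $\tau''=(\phi\phi')(\tau)$, and $\phi\phi'$ has nonnegative coefficients. ∎

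**Proposition 2.3.** *If the family has index $\theta$, then, uniformly for $2\le j\le n$ with $j\equiv1\pmod p$,*
$$j(j-1)a_j=pA(1/n)\left(\frac{(j/n)^\theta}{\Gamma(\theta)}+o(1)\right).$$

*Proof.* With $w=2+iv$, Cauchy's formula and periodicity give
$$\frac{j(j-1)a_j}{pA(1/n)}=\frac1{2\pi}\int_{|v|\le\pi n/p}\frac{\tau''(e^{-w/n})}{nA(1/n)}\,e^{w(j-2)/n}\,dv .$$
By Lemma 2.1, the quotient in the integrand tends to $\theta w^{-\theta-1}$, locally uniformly.

The function $\tau''(1-s)=H(s)A(s)/s$ is regularly varying at $0$ with exponent $-1-\theta$. By Lemma 2.2 and Potter's bounds [3, Theorem 1.5.6], the quotient is therefore $O(|v|^{-1-\theta/2})$, uniformly for $2\le|v|\le\pi n/p$. So it converges in $L^1(dv)$. It remains to use
$$\frac1{2\pi}\int_{\mathbb R}\theta w^{-\theta-1}e^{wx}\,dv=\frac{x^\theta}{\Gamma(\theta)}\qquad(x\ge0).\qquad∎$$

*Proof of Theorem 1.3.* Assume (i). By (2.1), Proposition 2.3 and (2.3),
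$$P(J_n\ge xn)=\sum_{m\le(1-x)n}\frac{b_m}{n-1}\cdot\frac{(n-m)a_{n-m}}{na_n}\to\theta\int_0^{1-x}(1-y)^{\theta-1}dy=1-x^\theta .$$
This is (ii). By (2.1) and (2.2), (ii) implies both (iii) and $P(C_n)\to\kappa(\theta)$.

Now assume (iii), and put $Y=\tau''$. Since $Y=\tau'B$, we have $B\le Y/\phi_0$ coefficientwise. So (2.2) gives $Y'\le CY^2+Q$ coefficientwise, for a constant $C$ and a polynomial $Q$ with nonnegative coefficients. Every Taylor polynomial of $Y$ then satisfies this differential inequality on $[0,2]$.

If $Y(1-)$ were finite, these polynomials would be uniformly bounded on some interval $[0,1+\varepsilon]$. This is impossible, because the radius of convergence is $1$. Thus $\phi(t)\phi'(t)\to\infty$, and hence $\phi'(t)\to\infty$, as $t\uparrow R$. Also $\tau'''(z)\to\infty$, so (2.2) implies
$$\frac{\phi'^2}{\phi'^2+\phi\phi''}(\tau(z))=\frac{\tau''(z)B(z)}{\tau'''(z)}\to\frac\theta{1+\theta}\qquad(z\uparrow1).$$
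This is (i). ∎

*Proof of Theorem 1.2, part (a).* A polynomial of degree $d$ has index $d/(d-1)$. ∎

We record a consequence for an arbitrary family:
$$a_j\ge e^{-o(j)}\qquad(j\to\infty,\ j\equiv1 \bmod p). \tag{2.5}$$
Indeed, let $\phi_{\le d}$ be the truncation of $\phi$ at a degree $d$ large enough to preserve $p$. Put $\rho_d=\int_0^\infty dt/\phi_{\le d}(t)$. Proposition 2.3, applied after rescaling to $\phi_{\le d}$, gives $a_j\ge\rho_d^{-j}e^{-o(j)}$. By dominated convergence, $\rho_d\to1$.

## 3 Recursive Trees with Symmetrized Weights

In this section, a recursive tree is a rooted unordered increasing tree on $\{1,\dots,k\}$, with out-degrees $e_1,\dots,e_k$. Fix $k\ge4$ and numbers $x_1,\dots,x_k\ge0$, not all zero. Choose a recursive tree with probability proportional to
$$\sum_{\sigma\in\mathfrak S_k}\prod_{v=1}^kx_{\sigma(v)}^{e_v}, \tag{3.1}$$
where $0^0=1$. Let $I$ be the size of the subtree rooted at node 2, and let $U$ be uniform on $\{1,\dots,k-1\}$.

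**Proposition 3.1.** *(a) If $g$ is nondecreasing, then $Eg(I)\le Eg(U)$.*

*(b) If $g$ is convex, then $Eg(I)+Eg(k-I)\ge2Eg(U)$.*

The proof rests on the following lemma. Its case $m=3$ is Schur's inequality.

**Lemma 3.2.** *For $m\ge1$ and $x\in[0,\infty)^m$,*
$$F_m(x):=\sum_{\sigma\in\mathfrak S_m}x_{\sigma(1)}\prod_{j=2}^m\big(x_{\sigma(1)}+\dots+x_{\sigma(j-1)}-x_{\sigma(j)}\big)\ge0 .$$

*Proof.* We show by induction that both $F_m\ge0$ and $\partial_1F_m\ge0$ when $x_1\ge\dots\ge x_m\ge0$. This is clear for $m=1$.

For $m\ge2$, let $X=\sum_i x_i$, and let $f_i$ be $F_{m-1}$ evaluated at $x$ with $x_i$ deleted. Splitting according to $\sigma(m)$ gives
$$F_m=\sum_i(X-2x_i)f_i .$$
For $i\ge2$, we have $X-2x_i\ge0$. By induction, all $f_i$ are nonnegative and $\partial_1f_i\ge0$ for $i\ge2$. Also $f_2\ge f_1$, because $f_2$ arises from $f_1$ by raising the largest argument from $x_2$ to $x_1$. Therefore
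$$F_m\ge2(X-x_1-x_2)f_1\ge0,\qquad \partial_1F_m=-f_1+\sum_{i\ge2}\big(f_i+(X-2x_i)\partial_1f_i\big)\ge0.\qquad∎$$

*Proof of Proposition 3.1.* Introduce indeterminates $\beta_1,\dots,\beta_k$, and put
$$\Phi(t)=\sum_i\beta_ie^{x_it},\qquad \mathcal D=\Phi\frac{d}{dt},\qquad f(z)=e^{z\mathcal D}\Phi\big|_{t=0},\qquad h(z)=e^{z\mathcal D}\Phi'\big|_{t=0}.$$
Call a formal series *positive* if all its coefficients are nonnegative, with the $\beta_i$ counted among the variables. The series $f$ and $h$ are positive. Since $e^{z\mathcal D}$ is multiplicative, $f'=fh$.

Applying $\mathcal D$ corresponds to attaching a new leaf. This gives the classical expansion of $\mathcal D^{j-1}\Phi$ as the sum of $\prod_v\Phi^{(e_v)}$ over recursive trees of size $j$. The same holds for $\mathcal D^{j-1}\Phi'$, with the root degree raised by one. Cutting the edge between nodes 1 and 2 shows that the trees with $I=i$ have total weight
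$$(k-2)!\,[\beta_1\cdots\beta_k\,u^{i-1}v^{k-1-i}]\,f(u)h(v).$$

Define
$$L_g(\Psi)=\sum_{i=1}^{k-1}g(i)\,[\beta_1\cdots\beta_k\,u^{i-1}v^{k-1-i}]\,\Psi,\qquad \Delta=\frac{f(u)-f(v)}{u-v},$$
and let $W=L_1(f(u)h(v))>0$. The coefficient of $u^iv^j$ in $\Delta$ depends only on $i+j$, and $\Delta=fh$ when $u=v$. Thus
$$L_g(f(u)h(v))=W\,Eg(I),\quad L_g(f(v)h(u))=W\,Eg(k-I),\quad L_g(\Delta)=W\,Eg(U). \tag{3.2}$$

Now put $y(z)=\Phi(0)/f(z)$. Then $h=-y'/y$, and $1/y=\exp\int_0^zh$ is positive. Moreover, $y=\Phi\,e^{z\mathcal D}(1/\Phi)|_{t=0}$. The conjugated operator $\Phi\mathcal D\Phi^{-1}$ maps $\psi$ to $\Phi\psi'-\Phi'\psi$, so it maps $e^{st}$ to $\sum_i\beta_i(s-x_i)e^{(s+x_i)t}$. Iterating from $\psi=1$ yields
$$1-y(z)=\sum_{m\ge1}\frac{z^m}{m!}\sum_{i_1,\dots,i_m}\beta_{i_1}\cdots\beta_{i_m}\,x_{i_1}\prod_{j=2}^m(x_{i_1}+\dots+x_{i_{j-1}}-x_{i_j}).$$
By Lemma 3.2, $1-y$ is positive. Hence so are $-y''$ and $-y'''$.

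Write $z_\lambda=\lambda u+(1-\lambda)v$. Taylor's formula and the remainder formula for the trapezoidal rule give
$$\Delta-f(u)h(v)=(u-v)\,\frac{\Phi(0)}{y(u)y(v)}\int_0^1(1-\lambda)\big(-y''(z_\lambda)\big)\,d\lambda,$$
$$f(u)h(v)+f(v)h(u)-2\Delta=(u-v)^2\,\frac{\Phi(0)}{y(u)y(v)}\int_0^1\lambda(1-\lambda)\big(-y'''(z_\lambda)\big)\,d\lambda .$$
The right sides are positive series multiplied by $u-v$ and $(u-v)^2$. So $L_g$ maps them to nonnegative combinations of first and second differences of $g$, respectively. Both claims now follow from (3.2). ∎

## 4 Families with Unbounded Degrees

In Lemmas 4.1–4.5, $\phi$ is not a polynomial. We write $S_k=d_1+\dots+d_k$ and $(x)_j=x(x-1)\cdots(x-j+1)$.

**Lemma 4.1.** *The root degree $d_1$ tends to infinity in probability.*

*Proof.* Given all out-degrees, node $j+1$ occupies one of $s_j=S_j-j+1$ free positions. So $(d_1,\dots,d_n)$ has probability proportional to $\prod_i\phi_{d_i}\prod_{j<n}s_j$, subject to $s_1,\dots,s_{n-1}>0=s_n$.

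If $d_i>d_1$, exchanging these two entries decreases no $s_j$ and multiplies $s_1$ by $d_i/d_1$. Thus, for $y>x$,
$$y\,P(d_1=x,\,d_i=y)\le x\,P(d_1=y,\,d_i=x).$$
Summing gives $E[d_i;\,d_1\le K]\le2K$. Hence, for fixed $k,K,L$,
$$P(d_1\le K,\ S_k>Lk)\le2K/L. \tag{4.1}$$

For $n>k$ we have $S_k\ge k$, and for $m\ge k$,
$$P(S_k=m)=w_{k,m}\,\frac{[z^{n-k}]\,\tau^{m-k+1}}{(n)_k\,a_n}. \tag{4.2}$$
Here $w_{k,m}$ is the total weight of the configurations of the first $k$ nodes, and it does not depend on $n$. Suppose that $m$ is a sum of $k'<k$ positive admissible degrees. Then $w_{k',m}>0$ and
$$[z^{n-k'}]\,\tau^{m-k'+1}\ge\phi_0^{k-k'}[z^{n-k}]\,\tau^{m-k+1}.$$
Comparing (4.2) with $P(S_{k'}=m)\le1$ gives $P(S_k=m)=O(1/n)$.

Choose an admissible $l\ge2L$. Every sum $m$ of admissible degrees can be written with at most $m/l+C_l$ positive admissible summands, for some constant $C_l$. To see this, fix a representation of the least such sum in each residue class modulo $l$, and add copies of $l$.

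For $k>2C_l$ and $m\le Lk$, this uses fewer than $k$ summands. Thus $P(S_k\le Lk)\to0$. By (4.1), $\limsup P(d_1\le K)\le2K/L$, and $L$ is arbitrary. ∎

**Lemma 4.2.** *Every subsequential limit $J$ in distribution of $J_n/n$ satisfies*
$$P(J>x)\le1-x\quad(0\le x\le1),\qquad E\min(J,1-J)\le\tfrac14 .$$

*Proof.* Fix $k\ge4$ and condition on the multiset $\{d_1,\dots,d_k\}=\{x_1,\dots,x_k\}$. The first $k$ nodes span a recursive tree. The number of free positions they leave is fixed, so the conditional law of this tree is proportional to $\sum_\sigma\prod_v(x_{\sigma(v)})_{e_v}$.

With $X=\max_i x_i$, this expression differs from (3.1) by $O_k(X^{k-2})$. The total of the weights (3.1) is at least $X^{k-1}$. By Lemma 4.1, the law of the recursive tree is therefore within $o(1)$, in total variation, of a mixture of the laws of Section 3.

Given $J_n$, the number of nodes among $3,\dots,k$ that descend from node 2 is hypergeometric. Along the subsequence, it converges in distribution to $\mathrm{Bin}(k-2,J)$. So the inequalities of Proposition 3.1 hold for $I=1+\mathrm{Bin}(k-2,J)$. Use $g(i)=-\min(i,k-i)$ in part (b), and let $k\to\infty$ in both parts. ∎

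Weak limits are not enough for (2.1), because $J$ might have an atom at $1/2$. The next three lemmas deal with this.

**Lemma 4.3.** *There is $c>0$ with the following property. If $m\ge3$ and $(\xi,\xi')$ has law proportional to $a_\xi a_{\xi'}$ on $\xi+\xi'=m$, then $P(|\xi-\xi'|\ge m/3)\ge c$.*

*Proof.* Regard $\xi,\xi'$ as the sizes of a random pair of increasing trees jointly labeled by $1,\dots,m$. Let $e$ be the out-degree of node 1. Given $e$, the sizes of its $e$ subtrees and of the other tree are exchangeable. At most two of them exceed $m/3$. So if $e\ge2$, the other tree has size at most $m/3$ with probability at least $1/3$.

If $|\xi-\xi'|<m/3$, both trees have size above $m/3$. By Lemma 4.1, the probability that this happens with $e\le1$ tends to zero. Hence $P(|\xi-\xi'|<m/3)\le2/3+o(1)$ as $m\to\infty$.

For each of the finitely many remaining $m$, the split $(1,m-1)$ has positive probability. Indeed, replacing a leaf of one tree by the other tree shows that $a_{m-1}>0$. ∎

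Put $S=S_2$. Deleting nodes 1 and 2 leaves $S-1$ subtrees. Given $d_1,d_2$, their sizes $\xi_1,\dots,\xi_{S-1}$ have law proportional to $\prod_ia_{\xi_i}$, subject to $\sum_i\xi_i=M:=n-2$. This law is exchangeable and depends only on $S$ and $n$.

**Lemma 4.4.** *The number $N$ of indices $i$ with $\xi_i\ge2$ tends to infinity in probability.*

*Proof.* Fix $r\ge0$, an admissible $l>r$, and $R_1\in(\phi_0,R)$. As in (4.2),
$$P(S=m,\,N=r)\le w_{2,m}\binom{m-1}r\phi_0^{m-1-r}\,\frac{[z^{n-1-m+r}]\,\tau^r}{n(n-1)a_n},$$
where $w_{2,m}=\sum_ii\phi_i\phi_{m-i}=O(m^2R_1^{-m})$. On the other hand, for $m\ge l$,
$$na_n\ge\phi_l\,[z^{n-1}]\,\tau^l\ge\phi_l\,\phi_0^{l-r-1}\,a_{m-l+1}\,[z^{n-1-m+r}]\,\tau^r .$$
Only multiples $m$ of $p$ occur. For those above a constant $m_0$, we obtain
$$P(S=m,\,N=r)\le \frac Cn\cdot\frac{m^{r+2}(\phi_0/R_1)^m}{a_{m-l+1}}.$$
By (2.5), the sum over these $m$ is $O(1/n)$. By Lemma 4.1, $P(S\le m_0)\to0$. ∎

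We now use two classical results.

- *Erdős–Ko–Rado* [9]: if $m\ge2j$, a pairwise intersecting family of $j$-subsets of an $m$-set contains at most a fraction $j/m$ of all $j$-subsets. The idea of applying this to weighted sums is due to Liggett [13].
- *Erdős–Littlewood–Offord* [8]: consider $r\ge1$ independent variables, each uniform on two values at distance at least $\lambda$. Their sum lies in a given half-open interval of length $\lambda$ with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$.

**Lemma 4.5.** *We have $P(J_n\ge n/2)\le q_n+o(1)$.*

*Proof.* Condition on $S$ and $D=\min(d_1,d_2)$. If $D=0$, then $J_n=1$, so assume $D\ge1$. Put $\delta=D/S\le1/2$. Given $S$, the pair $(d_1,d_2)$ has weight $d_1\phi_{d_1}\phi_{d_2}$. Thus node 2 receives the degree $D$ with probability $1-\delta$, and $S-D$ with probability $\delta$. Consequently,
$$E\Big[\frac{J_n-1}{M}\,\Big|\,D,S\Big]=\frac{2D(S-D)}{S(S-1)}\ge2\delta(1-\delta). \tag{4.3}$$

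Let $\Sigma_j=\xi_1+\dots+\xi_j$, and define the conditional probabilities
$$\gamma=P(\Sigma_{D-1}>M/2\mid D,S),\qquad \eta=P(\Sigma_{D-1}\le M/2\le\Sigma_D\mid D,S).$$
Any two index sets whose $\xi$-sums exceed $M/2$ intersect. Exchangeability and the Erdős–Ko–Rado theorem give $\gamma\le(D-1)/(S-1)\le\delta$. Therefore
$$P(J_n\ge n/2\mid D,S)=(1-\delta)(\gamma+\eta)+\delta(1-\gamma)\le2\delta(1-\delta)+\eta .$$
By (2.2) and (4.3), it remains to show that $E\eta\to0$, where $\eta:=0$ if $D=0$.

Fix $\varepsilon>0$. If $D\le\varepsilon S$, Markov's inequality gives $\eta\le2D/(S-1)\le4\varepsilon$. We now work on the event $D>\varepsilon S$, with all divergence meant in probability on this event.

Consider the set $\mathcal E=\{i\ne D:\xi_i\ge\max(\xi_D,2)\}$. By exchangeability, the conditional probability that fewer than $K$ other entries are at least $\xi_D$ is at most $K/(S-1)$. If $\xi_D=1$, then $|\mathcal E|=N$. So Lemmas 4.1 and 4.4 give $|\mathcal E|\to\infty$. Given its size and $D,S$, the set $\mathcal E$ is a uniform subset of the indices other than $D$. Hence $|\mathcal E\cap\{1,\dots,D-1\}|\to\infty$.

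Pair $i$ with $D+i$ for $1\le i<D$. We have just shown that the number of pairs whose sum is at least $\max(\xi_D,3)$ diverges. Condition on all pair sums and all unpaired entries, including $\xi_D$. The pairs are then independent, and Lemma 4.3 applies to each pair with sum at least $3$. So the number $Z$ of pairs with $|\xi_i-\xi_{D+i}|\ge\xi_D/3$ diverges as well.

Finally, condition also on the unordered pairs. Their orders are determined by independent fair coins. The event defining $\eta$ requires $\Sigma_{D-1}\in[M/2-\xi_D,M/2]$. This interval is covered by four half-open intervals of length $\xi_D/3$. By the Erdős–Littlewood–Offord inequality, the event has conditional probability at most $4Z^{-1/2}$. Thus $\limsup E\eta\le4\varepsilon$. ∎

*Proof of Theorem 1.2, part (b).* By (2.1) and Lemma 4.5,
$$1-P(C_n)\le2P(J_n\ge n/2)-E(2-n/J_n)_+\le2q_n-E(2-n/J_n)_++o(1).$$
Let $g(x)=0$ on $[0,1/2]$ and $g(x)=(2x-1)^2/x$ on $[1/2,1]$. This function is continuous and nondecreasing, and
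$$2x-(2-1/x)_+=2\min(x,1-x)+g(x).$$
Along any subsequence on which $J_n/n\to J$ in distribution, Lemma 4.2 yields
$$\limsup\,(1-P(C_n))\le2E\min(J,1-J)+Eg(J)\le\frac12+\int_{1/2}^1\frac{(2x-1)^2}x\,dx=\ln2. \tag{4.4}$$
Every subsequence contains such a subsequence, so (b) follows. ∎

*Proof of Theorem 1.2, part (c).* Let $t=\tau(1-s)$ and $\mu=t\phi'(t)/\phi(t)$. As $s\downarrow0$, we have $\mu\to\infty$. Jensen's inequality gives $\phi(x)\ge\phi(t)(x/t)^\mu$, and hence
$$H(s)=\phi'(t)\int_t^\infty\frac{dx}{\phi(x)}\le\frac\mu{\mu-1}=1+o(1).$$
Since $\int_0^1A(s)\,ds=R=\infty$, we must have $\limsup_{s\downarrow0}A(s)/A(2s)\ge2$. So $\int_s^{2s}H(x)\,dx/x\ge\ln2-o(1)$ along some sequence. Together with the upper bound, this shows that Lemma 2.1 applies along that sequence with $\theta=1$.

Choose a random size $\nu$ with $P(\nu=n)$ proportional to $n(n-1)a_ne^{-2sn}$. By (2.1), $J_\nu$ and $\nu-J_\nu$ are independent, with weights $ja_je^{-2sj}$ and $b_me^{-2sm}$. By Lemma 2.1, after multiplication by $s$, both converge to the exponential law of rate $2$.

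Thus $\nu\to\infty$ in probability and $J_\nu/\nu$ is asymptotically uniform. The average of $1-P(C_n)$ under the law of $\nu$ therefore tends to $\int_{1/2}^1dx/x=\ln2$. Hence $\liminf P(C_n)\le1-\ln2$. ∎

*Proof of Theorem 1.2, part (d).* Sufficiency follows from Theorem 1.3. Conversely, suppose that $P(C_n)\to1-\ln2$. By (a), $\phi$ is not a polynomial. Equality holds in (4.4) for every subsequential limit $J$. So $E\min(J,1-J)=1/4$ and
$$\int_{1/2}^1g'(x)\big(1-x-P(J>x)\big)\,dx=0 .$$
Since $g'>0$ on $(1/2,1]$, Lemma 4.2 forces $P(J>x)=1-x$ almost everywhere on this interval. Hence
$$EJ=E\min(J,1-J)+2E(J-\tfrac12)_+=\tfrac14+\tfrac14 .$$
Therefore $q_n\to1/2$, and the family has index $1$ by Theorem 1.3. ∎

## 5 Regularly Varying and Lacunary Weights

*Proof of Corollary 1.4.* Replacing $\phi_i$ by $\phi_iR^i$ does not change the random tree, so for (a) we may take $R=1$. Write $\phi_i=i^\beta L(i)$ with $L$ slowly varying.

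For $\beta>-1$, Karamata's theorem for power series [3, Section 1.7] gives
$$\phi^{(j)}(t)\sim\Gamma(\beta+j+1)(1-t)^{-\beta-j-1}L\big(1/(1-t)\big)\qquad(j=0,1,2).$$
So the index is $(\beta+1)/(\beta+2)$, and Theorem 1.3 applies.

For $\beta\le-1$, the partial sums of $(\phi_i)$ are slowly varying. Also, $\phi_{m-i}$ is of the same order as $\phi_m$, uniformly for $i\le m/2$. In the notation of Lemma 4.5, this gives
$$E[D/S\mid S=m]\le C\,\frac{\sum_{i\le m/2}i\phi_i}{m\sum_{i\le m/2}\phi_i}\to0\qquad(m\to\infty).$$
By Lemma 4.1 and the equality in (4.3), $q_n\to0$. Hence $P(C_n)\to1$.

Parts (b) and (c) follow from (a), Theorem 1.2 and the ranges of the expressions in (1.1). ∎

We close with two examples which show that Theorem 1.2(b) has the right form.

**Remark 5.1 (The limit need not exist).** Let $\phi(t)=1+\sum_{j\ge0}t^{2^j}/(2^j)!$. Take $m=2^j$ and $t=((2m)!/m!)^{1/m}\sim4m/e$. The terms of degrees $m$ and $2m$ are equal, and have size $4^me^{o(m)}$. By Stirling's formula, all other terms contribute at most $8^{m/2}e^{o(m)}$, even when weighted by the square of their degree. So $\phi'^2/(\phi\phi'')\to9/10$ along these $t$, and the family does not have index $1$. By parts (c) and (d) of Theorem 1.2,
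$$1-\ln2=\liminf P(C_n)<\limsup P(C_n).$$

**Remark 5.2 (The assumption $R>0$ is needed).** Let the admissible degrees be $0$ and the powers of $3$. Choose the weights $\phi_{3^j}$ successively so large that, for $n=2\cdot3^j+1$, the tree has two nodes of out-degree $3^j$ with probability at least $1-2^{-j}$. These are then its only internal nodes, so the root has a subtree of size $3^j+1>n/2$. Thus $\liminf P(C_n)=0$, although the degrees are unbounded.
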